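\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Dimension Independent Lower Bound for Step Sizes in SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nguyen, Nguyen and van Dijk on the optimal step sizes and the expected convergence rate of Stochastic Gradient Descent (SGD) for strongly convex objectives. One inequality for the reciprocal of the mean squared error yields the step sizes, their optimality at every iteration, and matching lower and upper bounds. The logarithmic term and the hypothesis $\mu<L/18$ of the original bound disappear. The published statement needs two corrections, and we prove that both are necessary: one constant is off by a factor $4$, and the bound can fail for step sizes computed from the full gradient. For such step sizes, the same inequality applied to a different instance gives the claimed worst case bound.
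\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{w\in\mathbb{R}^d}\ \{F(w)=\E[f(w;\zeta)]\},
\]
where $\zeta$ is a random sample, $F$ is $\mu$-strongly convex with minimizer $w_*$, and each $f(\cdot\,;\zeta)$ is convex and $L$-smooth. From a starting point $w_0$, SGD \cite{RM} draws a fresh independent sample $\zeta_t$ in each iteration and sets
\[
w_{t+1}=w_t-\eta_t\nabla f(w_t;\zeta_t),\qquad t=0,1,\dots
\]
Its expected convergence rate and its noise level are
\[
Y_t=\E\|w_t-w_*\|^2\qquad\text{and}\qquad N=2\,\E\|\nabla f(w_*;\zeta)\|^2 .
\]
For a quadratic instance with $\mu<L/18$, Nguyen, Nguyen and van Dijk \cite[Theorem 1]{NNvD} determine the best step sizes based on $\mu,L,N,Y_0,\dots,Y_t$, and state that even these satisfy
\begin{equation}\label{printed}
Y_t\ge\frac{N}{2\mu}\,\frac{1}{\mu t+2\mu\ln(t+1)+W_0},\qquad W_0=\frac{L^2}{12(L-\mu)} .
\end{equation}

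\medskip\noindent
{\bf Problem Statement and Contributions:}
Our aim is a simpler proof of this theorem that gives up none of its valid content.
\begin{enumerate}
\item We derive the theorem from one completed square (Theorem~\ref{main}). The bound holds for every $t$ and $d$, has no logarithmic term, and does not need $\mu<L/18$. The same step improves the accompanying upper bound of \cite{NNvD} by a factor $16$.
\item With the starting point used in \cite{NNvD}, inequality \eqref{printed} is false at $t=0$, because a second moment is miscalculated there. The correct constant is $4W_0$. We also recover \eqref{printed} exactly as printed for all $t\ge L/\mu$ (Corollary~\ref{cor}).
\item The proof in \cite{NNvD} asserts that knowing $\nabla F(w_t)$ does not help in choosing $\eta_t$. It can in fact make $Y_t$ decay geometrically (Proposition~\ref{counter}), so that extension of the theorem is false. The worst case bound deduced from it is true, and we prove it (Theorem~\ref{adaptive}).
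\end{enumerate}

\noindent
{\bf Outline:}
Section~\ref{sec:back} reviews earlier bounds, and Section~\ref{sec:frame} separates two kinds of step size rules. Section~\ref{sec:lower} states the results and Section~\ref{sec:concl} concludes. Proofs are in the supplementary material, where Section~\ref{sec:proof} alone is the whole proof of the main theorem. No cited result is used in any proof.

\section{Background}\label{sec:back}

\subsection{Upper Bound for Smooth and Strongly Convex Objectives}

Under the assumptions above, the step sizes $\eta_t=2/(\mu t+4L)$ give
\begin{equation}\label{known}
Y_t\le\frac{16N}{\mu^2t}\,(1+\mathcal{O}(1/t))
\end{equation}
whenever $0<N<\infty$ \cite{Hogwild}. A lower bound with leading term $N/(2\mu^2t)$ therefore shows that they are asymptotically optimal within a factor $32$. This is the purpose of \eqref{printed}.

\subsection{Lower Bounds for Quadratic Objectives}

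Quadratics with \emph{nonrandom} curvature are classical. Optimal step sizes for the corresponding Robbins--Monro process go back to Dvoretzky \cite{Dv}. Schaul, Zhang and LeCun \cite{SZL} compute the step size that is best for one iteration, and Wu, Ren, Liao and Grosse \cite[Theorem 3]{WRLG} show that in the univariate case this greedy choice is best for every horizon. Jentzen and von Wurstemberger \cite{JW} give essentially matching bounds for polynomially decaying step sizes.

In the instance of \cite{NNvD} the curvature is \emph{random}, so the gradient noise depends on the current error. We treat it by inverse-variance weighting: when two uncorrelated estimates are combined optimally, their reciprocal variances add. This old principle also underlies the Kalman filter \cite{Kalman}. Our observation is that it still settles the problem once the variance of the curvature is counted as part of the noise.

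\section{Framework for Step Size Rules}\label{sec:frame}

In the class $\mathcal{A}_{ExtSGD}$ of \emph{extended SGD} algorithms \cite{NNvD}, the step size may use $\mu$, $L$ and an oracle for $N$, $Y_t$ and $\nabla F(w_t)$. These data are of two kinds.

The quantities $\mu,L,N,Y_0,\dots,Y_t$ are nonrandom. A rule based on them produces a \emph{schedule}, by which we mean a nonrandom sequence of real step sizes. The optimization in \cite{NNvD} is over schedules, and schedules include all diminishing step size sequences of classical SGD.

The gradient $\nabla F(w_t)$ is random. We call a rule \emph{adaptive} if $\eta_t$ is any measurable function of $w_0,\zeta_0,\dots,\zeta_{t-1}$, where the function may depend on the instance. This covers all of $\mathcal{A}_{ExtSGD}$.

Let $\mathcal{F}^N_{sm}[\mu,L]$ consist of the instances, in any dimension, that satisfy our assumptions with parameters $\mu,L,N$. As in the proof in \cite{NNvD}, the starting distribution is chosen together with the instance. Theorem~\ref{adaptive} will give
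\begin{equation}\label{minimax}
\sup_{F\in\mathcal{F}^N_{sm}[\mu,L]}\ \inf_{A\in\mathcal{A}_{ExtSGD}}Y_t(F,A)\ \ge\ \frac{N}{2\mu^2(t+1)} .
\end{equation}
This implies the worst case bound $\frac{N}{2\mu^2t}(1-\mathcal{O}((\ln t)/t))$ of \cite[Eq.~(17)]{NNvD}.

\section{Lower Bounds for Schedules and for Extended SGD}\label{sec:lower}

Let $\zeta=(s,\xi)$, where $s\in[0,L]$ and $\xi\in\mathbb{R}^d$ are independent, and let
\[
f(w;s,\xi)=\frac s2\,\|w-\xi\|^2 .
\]
We write
\[
\mu=\E s,\qquad q=\E s^2,\qquad m=\E\xi,\qquad \tau=\E\|\xi-m\|^2,
\]
and assume that $\mu$, $\tau$ and $Y_0$ are positive and finite.

The \emph{original instance} of \cite{NNvD} is the following special case, with $\mu<L/18$. The vector $\xi$ has law $\mathcal{N}(m,\Sigma)$, so $\tau=\mathrm{Tr}(\Sigma)$. The curvature $s$ is uniform on $[0,L]$ with probability $\mu/L$, and otherwise uniform on $[0,\mu/(1-\mu/L)]\subset[0,L]$. A uniform variable on $[0,b]$ has mean $b/2$ and second moment $b^2/3$. Hence $\E s=\mu$, as the notation requires, and
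\begin{equation}\label{q}
q=\frac13\Big(\mu L+\frac{\mu^2}{1-\mu/L}\Big)=\frac{\mu L^2}{3(L-\mu)}=4\mu W_0 .
\end{equation}
(In \cite{NNvD} the variance $b^2/12$ is used in place of $b^2/3$, which accounts for the factor $4$.) The \emph{original start} takes $w_0$ to be an independent copy of $\xi$, so that $Y_0=\tau$.

\begin{thm}\label{main}
The functions $f(\cdot\,;s,\xi)$ are convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $N=2q\tau$. Let $Y_t^*$ be the expected convergence rate of the schedule
\begin{equation}\label{opt}
\eta_t^*=\frac{2\mu Y_t^*}{N+2qY_t^*},\qquad Y_0^*=Y_0 .
\end{equation}
Then, for every schedule and every $t\ge0$,
\begin{equation}\label{low}
Y_t\ \ge\ Y_t^*\ \ge\ \frac{N}{2\mu}\,\frac1{\mu t+W},\qquad\text{where } W=\frac{N}{2\mu Y_0}.
\end{equation}
If $Y_0\le\tau$, then also
\begin{equation}\label{up}
Y_t^*\le\frac N\mu\,\frac1{\mu t+2W}.
\end{equation}
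\end{thm}

For the original instance, \eqref{q} shows that \eqref{opt} uses only $\mu,L,N$ and the current rate. The original start gives $W=q/\mu=4W_0$. So \eqref{low} is \eqref{printed} with the constant corrected and the logarithm removed. Likewise, \eqref{up} implies the bound $Y_t^*\le 16N/(\mu(\mu t-16L))$ for $t\ge20L/\mu$ in the supplement of \cite{NNvD}. For a law of $s$ that does have the second moment $q=\mu W_0$ used there, the theorem returns the published step sizes and the published constant $W=W_0$.

The uncorrected inequality has the following status.

\begin{cor}\label{cor}
Run any schedule on the original instance.
\begin{enumerate}
\item[(a)] If $Y_0\ge4\tau$, then \eqref{printed} holds for all $t$. If $Y_0<4\tau$, it fails at $t=0$.
\item[(b)] With the original start, \eqref{printed} holds for all $t\ge L/\mu$, even without its logarithmic term.
\end{enumerate}
\end{cor}

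The next statement shows that Theorem~\ref{main} cannot be extended to adaptive rules, whatever the constants.

\begin{prop}\label{counter}
Take the original instance and start, with $d=1$ and $\xi\sim\mathcal{N}(0,1)$. There are $\varepsilon>0$ and $\theta\in(0,1)$, depending only on $\mu$ and $L$, such that the rule $\eta_t=\varepsilon\min\{1,|\nabla F(w_t)|/\mu\}$ achieves $Y_t\le3\theta^t$ for all $t$.
\end{prop}

Isotropic noise in five or more dimensions rules this out.

\begin{thm}\label{adaptive}
Let $d\ge5$ and $\xi\sim\mathcal{N}(m,\frac\tau dI)$, and use the original start. Then every adaptive rule satisfies
\[
Y_t\ge\Big(1-\frac4d\Big)\frac{N}{2q\,(t+1)}\qquad\text{for all }t\ge0 .
\]
\end{thm}

To obtain \eqref{minimax}, take $s\equiv\mu$ and $\tau=N/(2q)$, and let $d\to\infty$. If $L>\mu$ is required to be the least smoothness constant, give $s$ an atom at $L$ of mass tending to $0$ and one other value that keeps $\E s=\mu$. Then $q\to\mu^2$ and the conclusion is the same.

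\section{Conclusion}\label{sec:concl}

On the quadratic instances considered here, one iteration of a schedule increases $1/Y_t$ by at most $2\mu^2/N$. This is the lower bound of \cite{NNvD}, and the equality case of the underlying inequality identifies the optimal step sizes. For adaptive rules the same inequality applies to $\E\|w_t-w_*\|^{-2}$ instead. The asymptotic factor $32$ between \eqref{known} and the worst case lower bound thus holds for both kinds of rules.

\appendix
\section*{Supplementary Material}

\section{Proof}\label{sec:proof}

For $A,B>0$ and real $a$ we have $(A+B)\big((1-a)^2A+a^2B\big)=AB+\big((1-a)A-aB\big)^2$. Hence
\begin{equation}\label{cs}
\frac1{(1-a)^2A+a^2B}\le\frac1A+\frac1B,\qquad\text{with equality when } a=\frac A{A+B}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
The Hessian of $f$ is $sI$ with $0\le s\le L$, so $f$ is convex and $L$-smooth. By independence, $F(w)=\frac\mu2(\|w-m\|^2+\tau)$. So $F$ is $\mu$-strongly convex, $w_*=m$, and $N=2\,\E[s^2\|\xi-m\|^2]=2q\tau$.

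One iteration reads
\begin{equation}\label{iter}
w_{t+1}-m=(1-\eta_ts_t)(w_t-m)+\eta_ts_t(\xi_t-m).
\end{equation}
Here $w_t,s_t,\xi_t$ are independent and $\xi_t-m$ has mean zero. With $v=q-\mu^2\ge0$, taking mean squares gives
\[
Y_{t+1}=(1-\mu\eta_t)^2\,Y_t+\eta_t^2\,(vY_t+N/2).
\]
In particular all $Y_t$ are positive. Now \eqref{cs} with $a=\mu\eta_t$, $A=Y_t$ and $B=(vY_t+N/2)/\mu^2$ yields
\begin{equation}\label{key}
\boxed{\ \frac1{Y_{t+1}}\le\frac1{Y_t}+\frac{\mu^2}{vY_t+N/2}\ }
\end{equation}
with equality for the schedule \eqref{opt}. The remaining claims are read off from \eqref{key}.

\emph{Optimality.} The right side decreases in $Y_t$. So $Y_t\ge Y_t^*$ implies $Y_{t+1}\ge Y_{t+1}^*$, and induction applies.

\emph{Lower bound.} The last term is at most $2\mu^2/N$. So $1/Y_t^*\le1/Y_0+2\mu^2t/N$, which is \eqref{low}.

\emph{Upper bound.} By the equality case, $Y_t^*$ decreases. If $Y_0\le\tau$, then $vY_t^*\le q\tau=N/2$, and the last term is at least $\mu^2/N$. So $1/Y_t^*\ge1/Y_0+\mu^2t/N$, which is \eqref{up}.
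\end{proof}

\section{The Published Constant and the Gradient Oracle}

\subsection{Proof of Corollary~\ref{cor}}

(a) By \eqref{q}, $N/(2\mu)=4W_0\tau$ and $W=4W_0\tau/Y_0$. If $Y_0\ge4\tau$, then $W\le W_0$, and \eqref{low} implies \eqref{printed}. At $t=0$, inequality \eqref{printed} says exactly that $Y_0\ge4\tau$.

(b) Put $u_t=\tau/Y_t^*$ and $\rho=\mu^2/q=3\mu(L-\mu)/L^2<1/6$. Then $u_0=1$, and equality in \eqref{key} becomes
\[
(u_{t+1}-u_t)+(1-\rho)\,\frac{u_{t+1}-u_t}{u_t}=\rho .
\]
The fraction is at least $\ln(u_{t+1}/u_t)$, so summing gives $u_t+(1-\rho)\ln u_t\le1+\rho t$. Let $t\ge L/\mu$, so that $\rho t>17/6>e$. If $u_t\ge e$, the summed inequality gives $u_t\le\rho t+\rho$. Otherwise $u_t<e<\rho t$. In both cases, using $\rho=\mu/(4W_0)$,
\[
Y_t\ge Y_t^*\ge\frac{\tau}{\rho t+1/4}=\frac N{2\mu}\,\frac1{\mu t+W_0}. \tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{counter}}

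Near the minimizer the rule makes the noise multiplicative, and such noise contracts moments of small order. This is the familiar mechanism of stabilization by noise \cite{Kh}.

We have $\nabla F(w)=\mu w$, and $w_t\ne0$ almost surely. Condition on $w_t=x$, and put $\alpha=\min\{1,|x|\}$ and $\beta=\min\{1,1/|x|\}$. Then
\[
w_{t+1}=x(1+y),\qquad y=\varepsilon s_t(\beta z-\alpha),
\]
where $z=\xi_t\,\mathrm{sign}(x)$ is standard normal and independent of $s_t$. Since $\max\{\alpha,\beta\}=1$,
\[
\E y=-\mu\varepsilon\alpha,\qquad q\varepsilon^2\le\E y^2\le2q\varepsilon^2,\qquad \E|y|^3\le L^3\varepsilon^3\,\E(1+|z|)^3 .
\]
There is an absolute constant $C$ with $|1+y|^{1/2}\le1+y/2-y^2/8+C|y|^3$ for all real $y$. For $|y|\le1/2$ this is Taylor's theorem, and for $|y|>1/2$ every other term is bounded by a multiple of $|y|^3$. We can therefore fix $\varepsilon\le\mu/(2q)$, independent of $x$, so small that
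\[
\E|1+y|^{1/2}\le\theta:=1-q\varepsilon^2/16 .
\]
As $\E|w_0|^{1/2}\le1$, it follows that $\E|w_t|^{1/2}\le\theta^t$.

For the second moment, $2q\varepsilon^2\le\mu\varepsilon$ and $(1-\alpha)x^2\le|x|^{1/2}$ give
\[
\E[w_{t+1}^2\mid w_t=x]\le(1-2\mu\varepsilon\alpha+\mu\varepsilon)x^2\le(1-\mu\varepsilon)x^2+2\mu\varepsilon|x|^{1/2}.
\]
Thus $Y_{t+1}\le(1-\mu\varepsilon)Y_t+2\mu\varepsilon\theta^t$, where $\mu\varepsilon\le\mu^2/(2q)\le1/2$. Since $Y_0=1$ and $3-\mu\varepsilon\le3\theta$, induction gives $Y_t\le3\theta^t$. \hfill$\square$

\subsection{Proof of Theorem~\ref{adaptive}}

We first derive an inverse moment bound of a kind standard in James--Stein estimation. Let $g\sim\mathcal{N}(b,I)$ in $\mathbb{R}^d$. Integrate the Gaussian identity $\E e^{-r\|g\|^2}=(1+2r)^{-d/2}e^{-\|b\|^2r/(1+2r)}$ over $r>0$, substitute $y=r/(1+2r)$, and use $1-2y\le e^{-2y}$. This gives
\begin{equation}\label{inv}
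\E\|g\|^{-2}=\int_0^{1/2}(1-2y)^{(d-4)/2}\,e^{-\|b\|^2y}\,dy\le\frac1{\|b\|^2+d-4}.
\end{equation}

Put $x_t=\sqrt{d/\tau}\,(w_t-m)$. We show by induction that $\E\|x_t\|^{-2}\le(t+1)/(d-4)$, which also ensures $x_t\ne0$ almost surely. For $t=0$ this is \eqref{inv} with $b=0$.

Let $\mathcal{G}_t$ be generated by $w_0,\zeta_0,\dots,\zeta_{t-1}$ and $s_t$. Given $\mathcal{G}_t$, both $x_t$ and $a=\eta_ts_t$ are fixed, and \eqref{iter} says that $x_{t+1}\sim\mathcal{N}((1-a)x_t,a^2I)$. Therefore
\[
\E\big[\|x_{t+1}\|^{-2}\,\big|\,\mathcal{G}_t\big]\le\frac1{(1-a)^2\|x_t\|^2+a^2(d-4)}\le\frac1{\|x_t\|^2}+\frac1{d-4}.
\]
The first inequality is \eqref{inv} for $g=x_{t+1}/a$, and is trivial if $a=0$. The second is \eqref{cs}. Taking expectations completes the induction. By Jensen's inequality,
\[
Y_t=\frac\tau d\,\E\|x_t\|^2\ge\frac\tau d\cdot\frac{d-4}{t+1},
\]
and $\tau=N/(2q)$ finishes the proof. \hfill$\square$

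\section{Related Work}

The only earlier proof of the theorem that we know is the one in \cite{NNvD}, from which we take the instance and the computation of $Y_{t+1}$ from $Y_t$. After that computation, it has four stages.
\begin{enumerate}
\item It studies the stationary points of $Y_{t+1}$ as a function of $\eta_0,\dots,\eta_t$, under a positivity condition obtained from $\mu<L/12$.
\item It weakens the optimal recurrence to $Y_{t+1}\ge Y_t-2\mu^2Y_t^2/N$ and inverts it, which leaves a remainder term.
\item It proves a second recurrence, in the opposite direction, to control the remainder.
\item It bounds the accumulated remainders by a harmonic sum, using $\mu<L/18$. This produces the logarithm in \eqref{printed}.
\end{enumerate}
The upper bound is then imported from \cite{Hogwild}.

Inequality \eqref{key} replaces all four stages and the imported bound. The source of the saving can be seen in the optimal recurrence
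\[
Y_{t+1}^*=Y_t^*-\frac{\mu^2(Y_t^*)^2}{\mu^2Y_t^*+vY_t^*+N/2}.
\]
Stage 2 discards both $\mu^2Y_t^*$ and $vY_t^*$ from the denominator. If only $vY_t^*$ is discarded, the right side inverts exactly and no remainder arises.

For $v=0$, the equality case of \eqref{key} is the scalar Kalman update, and \eqref{opt} is the schedule of \cite{WRLG}. We claim no novelty for that case. Passing to reciprocals is also a standard device, used in \cite{NNvD} itself and in \cite[Lemma 3.7]{OP}.

\end{document}
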